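# A finite-sample Wilks inequality for Gaussian mediation models with many exposures, mediators and outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging genetic studies trace pathways from many genes, through hundreds of brain measurements, to one or more clinical traits. The indirect effects form a product of an $m\times q$ and a $q\times p$ coefficient matrix, and the usual large-sample theory is not uniform when these matrices are small or nearly rank deficient. We prove a finite-sample replacement for Wilks' theorem. Suppose the two factors are estimated by independent Gaussian matrices with known separable covariances. Then, at every parameter value and for every number $q$ of mediators, the likelihood ratio statistic for their product is stochastically smaller than $\chi^2_{mp+\delta}$, where $\delta\le\min(m,p)/2$. Under the covariance structure that the linear mediation model has in large samples, $\delta\le\min(m,p)/\{8(q-m-p)\}$ once $q>m+p$, and no correction is needed when the product is zero. In the Brownian version of the experiment, the bound holds simultaneously over all sample sizes. With one outcome and a fixed sample size, the sharp bound $\chi^2_m$ holds. For the Gaussian linear mediation model with unknown covariances and $n\ge m+q+p$ subjects, we obtain confidence regions with guaranteed coverage. They give closed-form intervals that remain valid when the exposure and outcome weights are chosen from the data.

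## 1. Introduction

Genetic risk for a brain disorder may act through the structure and function of the brain, and imaging genetic studies try to measure how much of it does. Wang, Slud and Ma [1] proposed a multi-exposure-to-multi-mediator model for this purpose. They combine genes into one aggregator and imaging features into another, with sparse weights that favor a large mediation proportion. With 21 genes, 635 connectivity measures and 710 subjects, they estimate that about 40% of the genetic effect on smoking is mediated. Their theory concerns identifiability, convergence and consistency. It does not say how uncertain such an estimate is, particularly after the pathway has been chosen to make it large.

The main obstacle is that an indirect effect is a product. Sobel's delta method [2] and Wilks' theorem [3] rest on a linear approximation, which breaks down near singular points of the product map [4]. One line of work treats the scalar null hypothesis of no mediation [5, 6]. For confidence sets, Andrews and Mikusheva [7] bound minimum-distance statistics through the maximal curvature of the null set, which is unbounded here. The closest result is that of Bei and Navjeevan [8]. They show that the $\chi^2_1$ critical value is uniformly valid with one exposure, one mediator and one outcome, and they use a bootstrap for scalar functions of more parameters.

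A second line of work allows many variables. It includes fixed-dimensional asymptotics for aggregated exposures and mediators [9], sparse estimation with many outcomes [10], and a global test for a composite mediator [11]. For one exposure and known error covariances, asymptotically normal estimators are available with proportionally many mediators [12]. To our knowledge, no finite-sample bound with close to the classical degrees of freedom has been published for a vector or matrix of indirect effects.

In this paper we prove such a bound for Gaussian models with $m$ exposures, $q$ mediators and $p$ outcomes. Projecting a joint confidence ellipsoid for the coefficients costs $q(m+p)$ degrees of freedom. With known separable covariances, we show that $mp+\min(m,p)/2$ always suffice, against the $mp$ of Wilks' limit. Under the large-sample covariance structure of the mediation model, additional mediators drive the correction to zero. We then carry the bound over to unknown covariances with an explicit finite-sample critical value.

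The proof uses a classical principle: a bound on the Laplacian of a distance function compares that distance, along a Brownian path, with a Bessel process [13, 14]. Klartag [15] proved a related Gaussian tube inequality for complex-analytic sets by stochastic localization. Real level sets of matrix multiplication can be singular, and their mean curvature has no uniform bound. The new step is a Laplacian bound that holds for all of them. It comes from an orthogonal frame at each point, made of straight lines and at most $\min(m,p)$ hyperbolas lying in the level set.

Section 2 gives the model, the computation and the theorems. Section 3 compares the result with the delta method and shows that separability cannot simply be dropped. Section 4 applies it to the design of [1], and Section 5 discusses limitations. The main proofs are in Appendix A.

## 2. Method

### 2.1 A mediation model with multiple exposures, mediators and outcomes

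Let $\mathbf X$ be an $n\times m$ exposure matrix of rank $m$, treated as fixed. The $n\times q$ mediator matrix and the $n\times p$ outcome matrix satisfy
$$
\mathbf M=\mathbf XA_0+\boldsymbol\varepsilon_M,\qquad \mathbf Y=\mathbf XG_0+\mathbf MB_0+\boldsymbol\varepsilon_Y. \tag{1}
$$
Covariates can be removed by passing to orthonormal coordinates on their orthogonal complement, which lowers $n$ by their rank.

**Assumption 1 (Data-generating model).** The two error matrices are independent. Their rows are i.i.d. $N_q(0,\Sigma)$ and $N_p(0,\Psi)$, respectively, with $\Sigma,\Psi\succ0$. Moreover, $d:=n-m-q\ge p$.

The matrix of indirect effects is $\Theta_0=A_0B_0$, and the matrix of total effects is $G_0+\Theta_0$. Exposure weights $a$ and outcome weights $c$ have indirect effect $a^\top\Theta_0c$. We assume nothing about rank, sparsity or signal strength.

With Gaussian errors, the model of [1] is a special case with $p=1$. In its notation, $B_0=\eta_0\mathbf b_0$, $G_0=\gamma_0\mathbf a_0$ and $\Theta_0=\alpha_0\eta_0\mathbf a_0$. Its mediation proportion therefore equals $a^\top\Theta_0/a^\top(G_0+\Theta_0)$ for every $a$ not orthogonal to $\mathbf a_0$.

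Let $\hat A$ and $\hat B$ be the least squares estimators, and put $K=(\mathbf X^\top\mathbf X)^{-1}$. Let $S$ and $S_Y$ be the residual cross-product matrices of the two regressions in (1). Set $\hat\Sigma=S/d$ and $\hat\Psi=S_Y/d$. Our statistic is
$$
\hat T(\Theta)=\min_{AB=\Theta}\Big[\operatorname{tr}\{K^{-1}(\hat A-A)\hat\Sigma^{-1}(\hat A-A)^\top\}+\operatorname{tr}\{S(\hat B-B)\hat\Psi^{-1}(\hat B-B)^\top\}\Big], \tag{2}
$$
and the confidence region is $\{\Theta:\hat T(\Theta)\le x\}$ for a critical value $x$.

We use the following facts of normal theory [16]. The matrix $S\sim W_q(n-m,\Sigma)$ is independent of $\hat A$. The matrix $S_Y\sim W_p(d,\Psi)$ is independent of $(\hat A,\hat B,S)$. Given $S$, the estimators $\hat A$ and $\hat B$ are independent and matrix normal, with row and column covariances $(K,\Sigma)$ and $(S^{-1},\Psi)$.

### 2.2 Optimization

The constraint in (2) is bilinear, but for $q\ge m+p$ the global minimum solves a convex problem. Stack $K^{-1/2}A\hat\Sigma^{-1/2}$ on top of $\hat\Psi^{-1/2}B^\top S^{1/2}$ to form an $(m+p)\times q$ matrix $N$. Define $\hat N$ in the same way from $(\hat A,\hat B)$.

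The objective is $\|N-\hat N\|^2$, where $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The constraint fixes the off-diagonal block of $P=NN^\top$, and every $P\succeq0$ has this form. Minimizing over $N$ for fixed $P$ is a Procrustes problem, whose value is the squared Bures distance [17]. With $\hat P=\hat N\hat N^\top$,
$$
\hat T(\Theta)=\min\Big\{\operatorname{tr}P+\operatorname{tr}\hat P-2\operatorname{tr}(\hat P^{1/2}P\hat P^{1/2})^{1/2}:\ P\succeq0,\ P_{12}=\sqrt d\,K^{-1/2}\Theta\hat\Psi^{-1/2}\Big\}.
$$
This problem is convex, and its size does not depend on $q$. The intervals in Corollary 1 below need no optimization.

### 2.3 Domination theorems and coverage

We begin with known covariances. A time parameter $s$ represents accumulating information, and $s=1$ gives two independent matrix normal estimators.

**Assumption 2 (Separable Gaussian experiment).** For $s>0$,
$$
\hat A_s=A_0+s^{-1}K^{1/2}\mathbf U(s)\Omega^{1/2},\qquad \hat B_s=B_0+s^{-1}\Gamma^{1/2}\mathbf V(s)\Psi^{1/2}.
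$$
The entries of the $m\times q$ matrix $\mathbf U$ and the $q\times p$ matrix $\mathbf V$ are independent standard Brownian motions. The matrices $K,\Psi\succ0$ and $\Omega,\Gamma\succeq0$ are known.

The likelihood ratio statistic for $A_0B_0=\Theta$ is
$$
T_s(\Theta)=s\min\big\{\|U\|^2+\|V\|^2:\ (\hat A_s-K^{1/2}U\Omega^{1/2})(\hat B_s-\Gamma^{1/2}V\Psi^{1/2})=\Theta\big\}.
$$
Call the covariances *matched* if $\Omega\Gamma$ is a positive multiple of the identity. This is the large-sample form of (1) for fixed dimensions, because there $\Omega=\Sigma$, $\Gamma=S^{-1}$ and $S/n\to\Sigma$.

Write $r=\min(m,p)$. For a matrix $H$ with eigenvalues $\omega_1\ge\omega_2\ge\dots\ge0$, extended by zeros, define
$$
\delta(H)=\min\left\{\frac r2,\ \frac{\omega_1+\dots+\omega_r}{8\sum_{l>m+p}\omega_l}\right\}. \tag{3}
$$
The ratio is read as $+\infty$ when its denominator vanishes. A squared Bessel process of dimension $\nu>0$ from zero is the solution of $dR_s=2\sqrt{R_s}\,db_s+\nu\,ds$, $R_0=0$, where $b$ is a Brownian motion. It satisfies $R_s/s\sim\chi^2_\nu$, whether or not $\nu$ is an integer.

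**Theorem 1 (Wilks inequality for a matrix product).** *Suppose Assumption 2 holds, and let $\nu=mp+\delta(\Omega\Gamma)$. For every $A_0$ and $B_0$, an extension of the probability space carries a squared Bessel process $R$ of dimension $\nu$ from zero such that, almost surely,*
$$
T_s(\Theta_0)\le R_s/s\qquad\text{for all }s>0.
$$
*In particular, $\Pr\{T_s(\Theta_0)>x\}\le\Pr(\chi^2_\nu>x)$ for all $s$ and $x$. If the covariances are matched and $\Theta_0=0$, the same conclusions hold with $\nu=mp$.*

*Proof.* See Appendix A. ∎

**Remark 1 (Size of the correction).** For matched covariances and $q>m+p$,
$$
\nu=mp+\frac{\min(m,p)}{8(q-m-p)}.
$$
When $q\ge r$, no value below $mp$ can hold for all parameters, since Wilks' theorem gives the limit $\chi^2_{mp}$ at regular points.

**Remark 2 (Repeated analyses).** For a linear hypothesis with $\nu$ restrictions, the likelihood ratio process has exactly the law of $R_s/s$. Hence, under Assumption 2, every upper monitoring boundary calibrated for that process is valid for the indirect effects. For example, $(1+s)^{-\nu/2}\exp\{R_s/(2+2s)\}$ is a positive local martingale by Itô's formula. As in Robbins [18], the maximal inequality gives
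$$
\Pr\big[T_s(\Theta_0)\le(1+s^{-1})\{\nu\log(1+s)+2\log(1/\alpha)\}\ \text{for all }s>0\big]\ge1-\alpha.
$$

With one outcome, as in [1], the correction can be removed at any fixed time.

**Theorem 2 (One outcome or one exposure).** *Suppose Assumption 2 holds and $r=1$. Then $\Pr\{T_s(\Theta_0)>x\}\le\Pr(\chi^2_{mp}>x)$ for all $A_0$, $B_0$, $s$ and $x$.*

*Proof.* See Appendix A. ∎

We now return to unknown covariances. Fix an integer $k$ with $\min(p,q)\le k\le q$. Let $dH_1\sim W_k(d+k,I)$ and $dH_2\sim W_p(d,I)$ be independent, and let $h_{\min}$ be the smallest of all the eigenvalues of $H_1$ and $H_2$. Put $\delta_k=\delta(H_1^{-1})$ if $r\ge2$, and $\delta_k=0$ if $r=1$. Define $x_\alpha$ as the upper $\alpha$ quantile of
$$
\chi^2_{mp+\delta_k}\big/h_{\min}, \tag{4}
$$
where the chi-square variable is drawn conditionally on $(H_1,H_2)$. This law involves neither the data nor unknown parameters, so one may use the $k$ that minimizes $x_\alpha$. Below, $F_{m,d}(\alpha)$ and $\chi^2_\nu(\alpha)$ also denote upper quantiles.

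**Theorem 3 (Unknown covariances).** *Suppose Assumption 1 holds and $0<\alpha<1$.*

*(i) **Finite-sample coverage.** At every parameter value, $\Pr\{\hat T(\Theta_0)\le x_\alpha\}\ge1-\alpha$.*

*(ii) **One outcome.** If $p=k=1$, then $x_\alpha\le mF_{m,d}(\alpha/2)$. If also $q\ge m$, no constant below $mF_{m,d}(\alpha)$ can replace $x_\alpha$ in (i).*

*(iii) **Wilks' critical value.** If $q-m-p\to\infty$ and $mp(m+p)/d\to0$, then*
$$
\inf\ \Pr\{\hat T(\Theta_0)\le\chi^2_{mp}(\alpha)\}\longrightarrow1-\alpha,
$$
*where the infimum is over all parameters. The ratio $q/n$ may tend to one.*

*Proof.* See Appendix A. ∎

The region gives simultaneous intervals in the manner of Scheffé [19]. They have Sobel's form with one additional term.

**Corollary 1 (Data-chosen weights).** *Under Assumption 1, with probability at least $1-\alpha$, for all $a\in\mathbb R^m$ and $c\in\mathbb R^p$,*
$$
|a^\top(\hat A\hat B-\Theta_0)c|\le\sqrt{x_\alpha}\,\widehat{\rm se}(a,c)+\frac{x_\alpha}{2}\sqrt{\frac{(a^\top Ka)(c^\top\hat\Psi c)}{d}}, \tag{5}
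$$
*where*
$$
\widehat{\rm se}(a,c)^2=(a^\top Ka)(c^\top\hat B^\top\hat\Sigma\hat Bc)+(a^\top\hat AS^{-1}\hat A^\top a)(c^\top\hat\Psi c).
$$

*Proof.* On the event in Theorem 3(i),
$$
\Theta_0=(\hat A-K^{1/2}U\hat\Sigma^{1/2})(\hat B-S^{-1/2}V\hat\Psi^{1/2})
$$
for some $U,V$ with $\|U\|^2+\|V\|^2\le x_\alpha$. Expand the product. The Cauchy–Schwarz inequality bounds the linear terms by the first term of (5). The bilinear term is bounded by the second, because $\hat\Sigma^{1/2}S^{-1/2}=d^{-1/2}I$ and $\|U\|\|V\|\le x_\alpha/2$. ∎

## 3. Analytical Comparison

### 3.1 Comparison settings

Take Assumption 2 at $s=1$, with identity covariances and $q\ge r$. The delta method uses the Wald statistic
$$
\mathcal W=\langle\hat A\hat B-\Theta_0,\ \mathcal G^{-1}(\hat A\hat B-\Theta_0)\rangle,\qquad \mathcal G(\Lambda)=\hat A\hat A^\top\Lambda+\Lambda\hat B^\top\hat B.
$$

We also consider a setting with $p=1$ and $q=m+1$ in which $\hat A$ does not have separable covariance. Let $u,v\sim N_m(0,I)$ be independent. Let $\hat B=(v^\top,1)^\top$, and let $\hat A$ have first row $(u^\top,0)$ and $j$th row $(-e_j^\top,u_j)$ for $j\ge2$. The two factors are independent and Gaussian, and $\Theta_0=0$. The likelihood ratio statistic $T$ is the squared distance from $(u,v)$ to the set on which $\hat A\hat B=0$.

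### 3.2 Comparison results

**Proposition 1.**

*(i) In the first setting, if $\Theta_0\ne0$, no chi-square law stochastically dominates $\mathcal W$.*

*(ii) In the first setting, let $p=q=1$, fix $B_0\neq0$, and let $\Phi$ be the standard normal distribution function. Then*
$$
\liminf_{m\to\infty}\ \sup_{A_0}\ \Pr\{\mathcal W>\chi^2_m(\alpha)\}\ge\tfrac12-\Phi(-2|B_0|).
$$

*(iii) In the second setting, $T/m\to3/2$ in probability as $m\to\infty$.*

*Proof.* (i) If $\|\hat A\|^2+\|\hat B\|^2\le t\le\|\Theta_0\|$, then $\|\hat A\hat B\|\le t/2$ and $\mathcal G\preceq tI$. Hence $\mathcal W\ge\|\Theta_0\|^2/(4t)$. This event has probability of order $t^{q(m+p)/2}$ as $t\to0$, so the tail of $\mathcal W$ decays at most polynomially.

(ii) Let $\Pi$ be the projection orthogonal to the vector $\hat A$. Then
$$
\mathcal W\ge\|\Pi(\hat A\hat B-\Theta_0)\|^2/\hat B^2=(B_0/\hat B)^2\,\|\Pi(\hat A-A_0)\|^2.
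$$
As $\|A_0\|\to\infty$, the last factor converges in law to a $\chi^2_{m-1}$ variable independent of $\hat B$. Since $\chi^2_{m-1}/\chi^2_m(\alpha)\to1$ in probability, the limit inferior is at least $\Pr(|\hat B|<|B_0|)$.

(iii) Put $y=(u+v)/\sqrt2$ and $z=(u-v)/\sqrt2$. The null set is $\{z_2=\dots=z_m=0,\ \|y\|=|z_1|\}$. Therefore $T=\sum_{j\ge2}z_j^2+(\|y\|-|z_1|)^2/2$, and the law of large numbers applies. ∎

With many exposures, the delta-method region can thus miss the truth about half the time, even when the mediator's effect on the outcome is three standard errors from zero. Part (iii) shows that Theorem 1 does not follow from bilinearity and independence alone. Without separability, coverage can tend to zero.

## 4. Application to Imaging Genetic Studies

We describe what the results give for a design of the size used in [1], with $n=710$, $m=21$ and $q=635$. We do not reanalyze the data. We assume that the candidate variables were chosen independently of the sample.

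**Indirect effects.** With one outcome and no covariates, $d=54$. Projecting a joint ellipsoid would use 13,970 degrees of freedom. Under Assumption 1, Theorem 3 shows that $21F_{21,54}(0.025)$ is a valid 95% critical value, and that no constant below $21F_{21,54}(0.05)$ is. Interval (5) applies to whichever gene weights an algorithm returns, however it was tuned and whether or not it reached a global optimum.

**Mediation proportion.** For one outcome, form Scheffé's simultaneous intervals for the total effects $a^\top(G_0+\Theta_0)$ at level $1-\alpha'$. Take all ratios of a point of interval (5) to a nonzero point of the corresponding total-effect interval. With probability at least $1-\alpha-\alpha'$, these sets cover the mediation proportions of all $a$ with nonzero total effect. A set can be unbounded when the total effect is not distinguishable from zero.

**Selected mediators.** For a fixed subset $J$ of mediators, $(\mathbf M_J,\mathbf Y)$ again follows a Gaussian model of the form (1). Its indirect effect $\Theta_0^J$ equals $\Theta_0$ if $J$ contains all nonzero rows of $B_0$. Theorem 3(i) holds at every level, so it can be applied at level $\alpha/\binom qj$ to each subset of size $j$. The resulting intervals cover $a^\top\Theta_0^Jc$ simultaneously over $J$, $a$ and $c$, which is post-selection validity in the sense of [20]. This requires only $n\ge m+j+p$, so $q$ may exceed $n$.

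**Several traits.** With five outcomes and known matched covariances, Theorem 1 uses $105+5/4872$ degrees of freedom. Wilks' limit uses 105, and projection uses 16,510.

## 5. Discussion

With Gaussian errors and known separable covariances, the likelihood ratio for a matrix of indirect effects needs at most half an extra degree of freedom per outcome. This holds at every signal strength and significance level. With unknown covariances, the pivotal law (4) gives finite-sample coverage for any choice of exposure and outcome weights.

We have not determined whether the correction in (3) is ever necessary when $\min(m,p)\ge2$. The statement that is simultaneous over time is proved only under Assumption 2. The regions can be conservative, especially when $q$ is close to $n$, because $\hat\Sigma$ exceeds the usual estimator by the factor $(n-m)/d$. The target is the effect through all fitted mediators, which in general differs from the product of coefficients for an arbitrary mediator aggregator. Non-Gaussian errors are not covered. A causal reading of $\Theta_0$ requires the usual assumptions on confounding.

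## Appendix A.

### Proof of Theorem 1

**Step 1: Reduction to a distance.** By transposing, assume $p=r$. By replacing $A$ with $K^{-1/2}A$ and $B$ with $B\Psi^{-1/2}$, assume $K=I$ and $\Psi=I$. On $\mathbb E=\mathbb R^{m\times q}\times\mathbb R^{q\times p}\times\mathbb R^{m\times p}$ define, for $\epsilon\ge0$,
$$
f_\epsilon(U,V,W)=(A_0+U\Omega^{1/2})(B_0+\Gamma^{1/2}V)-\Theta_0+\epsilon W.
$$
Let $\mathcal N_\epsilon=f_\epsilon^{-1}(0)$ and $D_\epsilon=\operatorname{dist}(\cdot,\mathcal N_\epsilon)^2$. Each $\mathcal N_\epsilon$ is closed and contains the origin. For $\epsilon>0$ it is a smooth graph.

By time inversion, $t\,(\mathbf U(1/t),\mathbf V(1/t))$ is a Brownian motion. Append an independent $W$ component to obtain a standard Brownian motion $Z_t$ in $\mathbb E$ started at zero. Then
$$
T_s(\Theta_0)=s\,D_0(Z_{1/s}). \tag{A.1}
$$

**Step 2: A comparison lemma.**

**Lemma 1.** *Let $\mathcal N\ni0$ be closed and let $D=\operatorname{dist}(\cdot,\mathcal N)^2$. Suppose $\Delta D\le2\nu$ in the sense of distributions. Then $D(Z_t)\le R'_t$ for all $t$ almost surely, where $R'$ is a squared Bessel process of dimension $\nu$ from zero.*

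*Proof.* The function $D$ is locally Lipschitz, and $\|\nabla D\|^2=4D$ almost everywhere. Mollify $D$ and apply Itô's formula. The mollified functions converge locally uniformly and have Laplacian at most $2\nu$. Their gradients converge almost everywhere and have a common linear growth bound. Since $Z_t$ has a density for $t>0$, the stochastic integrals converge in $L^2$, uniformly on bounded time intervals. In the limit,
$$
D(Z_t)=2\int_0^t\sqrt{D(Z_u)}\,db_u+\nu t-\ell_t,
$$
where $\ell$ is continuous and nondecreasing with $\ell_0=0$. Here $b_t=\int_0^t\langle e(Z_u),dZ_u\rangle$, where $e=\nabla D/\|\nabla D\|$ when this is defined and $e$ is a fixed unit vector otherwise. By Lévy's characterization, $b$ is a Brownian motion.

Let $R'$ be the squared Bessel process driven by $b$, and put $J=D(Z)-R'$. Then
$$
d\langle J\rangle_t=4\big(\sqrt{D(Z_t)}-\sqrt{R'_t}\big)^2dt\le4|J_t|\,dt.
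$$
Thus $\int_0^t1_{\{J>0\}}J^{-1}d\langle J\rangle<\infty$, and the local time of $J$ at zero vanishes [21, Lemma IX.3.3]. Tanaka's formula expresses $J^+$ as a mean-zero martingale minus $\int1_{\{J>0\}}d\ell$. Hence $E\,J_t^+=0$ for each $t$, and continuity completes the proof. ∎

It suffices to check the hypothesis almost everywhere. Indeed, $D(z)-\|z\|^2$ is an infimum of affine functions and so is concave. Its distributional Hessian is therefore a measure with nonpositive singular part. By Alexandrov's theorem, $D$ has a second-order expansion at almost every $z$, and its Hessian there is the density of the absolutely continuous part [22, §6.3–6.4].

In Steps 3–5, fix such a point $z$ for $D=D_\epsilon$ and a nearest point $x\in\mathcal N_\epsilon$. For a unit vector $h$, define its *cost* as $\tfrac12\langle h,\nabla^2D(z)h\rangle$. The costs over any orthonormal basis sum to $\tfrac12\Delta D(z)$. A bound
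$$
D(z+th)\le D(z)+c_1t+c_2t^2+o(t^2)\qquad(t\to0)
$$
shows that the cost of $h$ is at most $c_2$. Every cost is at most 1, because $D(z+th)\le\|z+th-x\|^2$.

**Step 3: A frame of straight lines.** Let $(A,B)$ be the two factors at $x$. Put $\mathsf A=A\Gamma^{1/2}$, $\mathsf B=\Omega^{1/2}B$ and $C=\Omega^{1/2}\Gamma^{1/2}$. For $h=(U,V,W)$,
$$
f_\epsilon(x+h)=L(h)+Q(h),\qquad L(h)=U\mathsf B+\mathsf AV+\epsilon W,\qquad Q(h)=UCV.
$$
Call $h$ *flat* if $L(h)=Q(h)=0$. In that case $x+th\in\mathcal N_\epsilon$ for all $t$, so $D(z+th)\le D(z)$ and the cost is at most 0.

Let $w_1,\dots,w_p$ be orthonormal eigenvectors of $\mathsf B^\top\mathsf B$. The vectors $\beta_j=\mathsf Bw_j$ are mutually orthogonal, and some may be zero. Thus $\mathbb E$ is the orthogonal sum of
$$
\mathbb E_0=\{(U,0,0):U\mathsf B=0\}
$$
and the spaces
$$
\mathbb E_j=\{(u\beta_j^\top,\ vw_j^\top,\ yw_j^\top):u,y\in\mathbb R^m,\ v\in\mathbb R^q\},\qquad 1\le j\le p.
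$$
Every vector in $\mathbb E_0$ is flat. On $\mathbb E_j$,
$$
L(h)=(\|\beta_j\|^2u+\mathsf Av+\epsilon y)\,w_j^\top,\qquad Q(h)=(\beta_j^\top Cv)\,uw_j^\top. \tag{A.2}
$$
So $\mathbb E_j\cap\ker L$ has codimension at most $m$ in $\mathbb E_j$. Within it, all vectors satisfying the single equation $\beta_j^\top Cv=0$ are flat. Consequently $\mathbb E$ has an orthonormal basis consisting of:

- at most $mp$ vectors orthogonal to $\ker L$;
- at most one *exceptional* vector in each $\mathbb E_j$, with $L(h)=0$ and $Q(h)\ne0$;
- flat vectors.

Suppose that $\epsilon=0$, the covariances are matched and $\Theta_0=0$. Then $C$ is a multiple of $I$ and $\mathsf A\mathsf B=0$. If $\beta_j\ne0$, the vector $(0,\beta_jw_j^\top,0)$ is flat. Its orthogonal complement in $\mathbb E_j\cap\ker L$ is given by $\beta_j^\top v=0$, and so is also flat. No exceptional vectors are needed, and
$$
\tfrac12\Delta D_0\le mp. \tag{A.3}
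$$

**Step 4: An exceptional vector costs at most one half.** Let $h\in\mathbb E_j$ be exceptional. Write $h=h_1+h_2$ with $h_1=(u\beta_j^\top,0,0)$, so that $h_1\perp h_2$. Put $g=\beta_j^\top Cv/\|\beta_j\|^2$, which is nonzero. By (A.2),
$$
f_\epsilon(x+t_1h_1+t_2h_2)=\|\beta_j\|^2(t_1-t_2+gt_1t_2)\,uw_j^\top.
$$
Thus both branches of the hyperbola $t_1-t_2+gt_1t_2=0$ lie in $\mathcal N_\epsilon$.

The tangent to this hyperbola at $x$ is $h$, so $\langle z-x,h\rangle=0$. Set $\kappa=2g\langle z-x,h_1\rangle$. For $(t_1,t_2)$ on the hyperbola and any real $t$,
$$
\|z+th-x-t_1h_1-t_2h_2\|^2=D(z)+(t-t_1)^2\|h_1\|^2+(t-t_2)^2\|h_2\|^2+\kappa t_1t_2.
$$
First take $t=0$ and the point $(t_1,t_2)=(2/g,-2/g)$ on the other branch. Since $x$ is a nearest point and $\|h_1\|^2+\|h_2\|^2=1$, we get $\kappa\le1$.

Next take $t_1=t/2$ and $t_2=t_1/(1-gt_1)=t/2+O(t^2)$. This gives
$$
D(z+th)\le D(z)+\tfrac14(1+\kappa)t^2+O(t^3).
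$$
The cost of $h$ is therefore at most $1/2$. Together with Step 3, for every $\epsilon\ge0$,
$$
\tfrac12\Delta D_\epsilon\le mp+r/2. \tag{A.4}
$$

**Step 5: The gain from many mediators.** Let $\epsilon>0$. Then $L$ is onto and $z-x=L^*\Lambda$ for some $\Lambda\in\mathbb R^{m\times p}$. In particular, the $W$ component of $z-x$ is $\epsilon\Lambda$. Define the quadratic form $\kappa(h)=2\langle\Lambda,Q(h)\rangle$. It is bilinear in $(U,V)$, so its trace on $\mathbb E$ is zero.

For a unit vector $h\in\ker L$ and any real $\theta$, the point
$$
x+\theta th-\big(0,0,\theta^2t^2Q(h)/\epsilon\big)
$$
lies in $\mathcal N_\epsilon$. Its squared distance from $z+th$ is $D(z)+\{(1-\theta)^2+\theta^2\kappa(h)\}t^2+O(t^3)$. Hence
$$
\text{cost of }h\ \le\ (1-\theta)^2+\theta^2\kappa(h). \tag{A.5}
$$

Consider the subspace $\mathbb F=\{(U,V,0):U\mathsf B=0,\ \mathsf AV=0\}$ of $\ker L$. Let $P_1$ and $P_2$ be the orthogonal projections onto $\ker\mathsf B^\top$ and $\ker\mathsf A$. The nonzero eigenvalues of $\kappa$ on $\mathbb F$ are the nonzero numbers $\pm\sigma_i(\Lambda)\sigma_l(P_1CP_2)$, where $\sigma_i$ denotes a singular value.

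On an eigenvector with eigenvalue $\kappa$, use $\theta=1-\kappa$ in (A.5). The bound becomes $\kappa-\kappa^2+\kappa^3$. Odd powers cancel in the sum, so the total cost of $\mathbb F$ is at most
$$
-2\|\Lambda\|^2\|P_1CP_2\|^2\le-2\|\Lambda\|^2\sum_{l>m+p}\omega_l. \tag{A.6}
$$
Here $\omega_l=\sigma_l(C)^2$ are the eigenvalues of $\Omega\Gamma$. The inequality is the Eckart–Young theorem, since $C-P_1CP_2$ has rank at most $m+p$.

On the orthogonal complement of $\mathbb F$ in $\ker L$, use $\theta=1$. The form $\kappa$ has trace zero on both $\mathbb E$ and $\mathbb F$. So the total cost of this complement is at most minus the trace of $\kappa$ on $(\ker L)^\perp$.

To bound that trace, let $u_1,\dots,u_m$ be orthonormal eigenvectors of $\mathsf A\mathsf A^\top$ and put $\alpha_i=\mathsf A^\top u_i$. The vectors
$$
L^*(u_iw_j^\top)=(u_i\beta_j^\top,\ \alpha_iw_j^\top,\ \epsilon u_iw_j^\top)
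$$
form an orthogonal basis of $(\ker L)^\perp$. The trace therefore equals
$$
\sum_{i,j}(u_i^\top\Lambda w_j)\,\frac{2\beta_j^\top C\alpha_i}{\|\alpha_i\|^2+\|\beta_j\|^2+\epsilon^2}.
$$
Let $\bar\alpha_i$ and $\bar\beta_j$ be the normalized vectors, with zero vectors left unchanged. Each fraction is at most $|\bar\beta_j^\top C\bar\alpha_i|$ in absolute value. The nonzero $\bar\alpha_i$ are orthonormal, as are the nonzero $\bar\beta_j$. So the matrix $(\bar\beta_j^\top C\bar\alpha_i)$ has rank at most $r$ and singular values bounded by those of $C$. By Cauchy–Schwarz, the trace is at most $\|\Lambda\|(\sum_{l\le r}\omega_l)^{1/2}$ in absolute value.

Finally, $(\ker L)^\perp$ has dimension $mp$ and so has total cost at most $mp$. If $\sum_{l>m+p}\omega_l>0$, adding the three contributions gives
$$
\tfrac12\Delta D_\epsilon\le mp+\|\Lambda\|\Big(\sum_{l\le r}\omega_l\Big)^{1/2}-2\|\Lambda\|^2\sum_{l>m+p}\omega_l\le mp+\frac{\sum_{l\le r}\omega_l}{8\sum_{l>m+p}\omega_l}. \tag{A.7}
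$$

**Step 6: Passage to the limit.** By (A.4) and (A.7), $\Delta D_\epsilon\le2\nu$ in distributions for all $\epsilon>0$. The functions $\sqrt{D_\epsilon}$ are 1-Lipschitz and vanish at the origin. Along some sequence $\epsilon\downarrow0$, they therefore converge locally uniformly to a 1-Lipschitz function $\sqrt{D_*}$.

Let $\mathcal N_*$ be the zero set of $D_*$. For any $z$, its nearest points in $\mathcal N_\epsilon$ accumulate at a point $x\in\mathcal N_*\cap\mathcal N_0$ with $\|z-x\|^2=D_*(z)$. It follows that $D_*=\operatorname{dist}(\cdot,\mathcal N_*)^2$ and $D_0\le D_*$.

The distributional inequality passes to $D_*$, and Lemma 1 gives $D_0(Z_t)\le R'_t$ for all $t$. In the matched case with $\Theta_0=0$, apply Lemma 1 directly to (A.3) instead. By time inversion for Bessel processes [23], $R_s=s^2R'_{1/s}$ is a squared Bessel process of the same dimension from zero. By (A.1), $T_s(\Theta_0)\le R_s/s$. ∎

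### Proof of Theorem 2

The proof conditions on a nuisance statistic, as in weak-instrument testing [24]. It then uses distant parts of the null set to compensate for curvature, an idea that appears for a planar hyperbola in [8].

**Step 1: Reduction to a scalar minimization.** By transposing and rescaling, assume $p=1$, $s=1$, $K=I$ and $\Psi=1$. Then $T_1(\Theta_0)$ is the squared distance from a standard normal pair $(U,V)$ to the zero set of $f_0$.

Write $\Omega^{1/2}B_0=be$ with $\|e\|=1$, and $U=ue^\top+U_\perp$ with $U_\perp e=0$. Condition on $U_\perp$ and hold it fixed in the minimization. This bounds $T_1(\Theta_0)$ by the squared distance $T'$ from the standard normal vector $(u,V)$ to the set
$$
u(b+g^\top V)+FV=0,\qquad\text{where }g=C^\top e,\quad F=A_0\Gamma^{1/2}+U_\perp C.
$$

All sets of this form contain the origin. So nearest points stay bounded as $(b,g,F)$ varies, and $T'$ is lower semicontinuous in $(b,g,F)$. By Fatou's lemma it suffices to treat a dense set of coefficients. Appending coordinates to $V$ with zero coefficients does not change $T'$. We may therefore assume that $b\ne0$ and that $g^\top$ and the rows of $F$ are linearly independent. Dividing the equation by $b$, take $b=1$.

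The vectors $\xi=(1,u)$ and $\eta=(1+g^\top V,-FV)$ in $\mathbb R^{m+1}$ are independent Gaussians with the same mean, and $\operatorname{Cov}\eta\succ0$. For each real $y$, the affine subspace $\{\eta=y\xi\}$ lies in our set. Hence
$$
T'\le(\eta-y\xi)^\top(\operatorname{Cov}\eta+y^2\operatorname{Cov}\xi)^{-1}(\eta-y\xi).
$$

Choose coordinates in $\mathbb R^{m+1}$ in which $\operatorname{Cov}\xi=\operatorname{diag}\{(1+c_j)/2\}$ and $\operatorname{Cov}\eta=\operatorname{diag}\{(1-c_j)/2\}$. Exactly one $c_j$ equals $-1$, and the corresponding $\xi_j$ is a nonzero constant. The other $c_j$ lie in $(-1,1)$. Put
$$
\zeta=\eta-\xi,\qquad\gamma_j=-(1+c_j)\eta_j-(1-c_j)\xi_j.
$$
Then $\zeta\sim N_{m+1}(0,I)$ is uncorrelated with $\gamma$, and hence independent of it. Almost surely every $\gamma_j$ is nonzero. Condition on $\gamma$ and substitute $y=(\lambda-1)/(\lambda+1)$. For $\lambda\ne-1$ this gives
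$$
T'\le\sum_j\frac{\{(\lambda-c_j)\zeta_j-\gamma_j\}^2}{(\lambda-c_j)^2+(1-c_j)(1+c_j)}=:\varphi_\zeta(\lambda).
$$

Let $\bar c=\max_jc_j$. Replacing $1-c_j$ by $\bar c-c_j$ can only increase the sum. Apply to $\lambda$ and the $c_j$ the increasing affine map taking $[-1,\bar c]$ onto $[-1,1]$, and multiply $\gamma$ by its slope. This restores the displayed form. We may thus assume that $\min_jc_j=-1$, $\max_jc_j=1$ and
$$
T'\le\varphi(\zeta):=\inf_{\lambda\ne\pm1}\varphi_\zeta(\lambda).
$$

**Step 2: A reflection identity.** Define
$$
\psi_\zeta(\lambda)=\|\zeta\|^2-\varphi_\zeta(\lambda)=\sum_j\frac{(1-c_j^2)\zeta_j^2+2(\lambda-c_j)\zeta_j\gamma_j-\gamma_j^2}{\lambda^2-2c_j\lambda+1}.
$$
Substitution shows that, for $\lambda\ne0,\pm1$,
$$
\psi_{-\zeta}(1/\lambda)=\lambda^2\psi_\zeta(\lambda)-2\lambda\langle\zeta,\gamma\rangle. \tag{A.8}
$$

For $|\lambda|>1$, let $\pi(\lambda)$ be the vector with coordinates $\gamma_j/(\lambda-c_j)$. Then $\varphi_\zeta(\lambda)\le\|\zeta-\pi(\lambda)\|^2$, so
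$$
\psi_\zeta(\lambda)\ge2\langle\zeta,\pi(\lambda)\rangle-\|\pi(\lambda)\|^2. \tag{A.9}
$$
The norm of $\pi(\lambda)$ tends to infinity as $|\lambda|\downarrow1$ and to zero as $|\lambda|\to\infty$. Thus for each $\ell>0$ there are $\lambda_+>1$ and $\lambda_-<-1$ with $\|\pi(\lambda_\pm)\|=\ell$.

**Step 3: Comparison on spheres.** Fix $x>0$ and $\ell>0$. Let $\mu$ be the uniform distribution on the sphere $\|\zeta\|^2=x+\ell^2$, and define the caps
$$
\mathcal C_\pm=\{\zeta:\langle\zeta,\pi(\lambda_\pm)\rangle\ge\ell^2\}.
$$
By (A.9), $\psi_\zeta(\lambda_\pm)\ge\ell^2$ on $\mathcal C_\pm$. So $\varphi\le x$ on $\mathcal C_+\cup\mathcal C_-$.

If $\zeta$ lies in both caps, choose $\lambda\in\{\lambda_+,\lambda_-\}$ with $\lambda\langle\zeta,\gamma\rangle\le0$. By (A.8), $\psi_{-\zeta}(1/\lambda)\ge\ell^2$. Hence $\varphi(-\zeta)\le x$, although $-\zeta$ lies in neither cap. Therefore
$$
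\mu(\varphi\le x)\ge\mu(\mathcal C_+\cup\mathcal C_-)+\mu(\mathcal C_+\cap\mathcal C_-)=\mu(\mathcal C_+)+\mu(\mathcal C_-)=\mu(|\zeta_1|\ge\ell).
$$
On this sphere, the last event is $\{\sum_{j\ge2}\zeta_j^2\le x\}$.

If $\|\zeta\|^2\le x$, then $\varphi(\zeta)\le x$, as one sees by letting $\lambda\to\infty$. Integrating over the radius gives $\Pr\{\varphi(\zeta)\le x\}\ge\Pr(\chi^2_m\le x)$. Averaging over $\gamma$ and $U_\perp$ completes the proof. ∎

### Proof of Theorem 3

**Step 1: Finite-sample coverage.** The statistic $\hat T(\Theta_0)$ is unchanged by nonsingular linear transformations of the exposures, of the mediators and of the outcomes. We may therefore assume that $K$, $\Sigma$ and $\Psi$ are identity matrices. Since $\operatorname{rank}B_0\le k$, a further rotation of the mediators makes $B_0$ vanish outside its first $k$ rows.

Partition $\hat A=(\hat A_{(1)},\hat A_{(2)})$, $A_0$ and $S$ accordingly. Put
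$$
H_1=\{d\,(S^{-1})_{11}\}^{-1},\qquad H_2=\hat\Psi.
$$
The matrix $dH_1$ is a Schur complement of $S$. Its law is $W_k(n-m-q+k,I)$ [16, Theorem 3.2.10]. Hence $(H_1,H_2)$ has the law used in (4).

Condition on $(S,S_Y,\hat A_{(2)})$. The pair $(\hat A,\hat B)$ then has the law in Assumption 2 at $s=1$, with $\Omega=\operatorname{diag}(I_k,0)$ and $\Gamma=S^{-1}$. Its conditional means are $(A_{0(1)},\hat A_{(2)})$ and $B_0$. Their product is still $\Theta_0$, because the last $q-k$ rows of $B_0$ vanish.

The nonzero eigenvalues of $\Omega\Gamma$ are those of $(dH_1)^{-1}$, and $\delta$ is scale invariant. By Theorems 1 and 2, the statistic $T_1(\Theta_0)$ of this conditional experiment is dominated by $\chi^2_{mp+\delta_k}$.

Let $(U,V)$ attain $T_1(\Theta_0)$, and let $U_{(1)}$ be the first $k$ columns of $U$. The matrices $A=\hat A-(U_{(1)},0)$ and $B=\hat B-S^{-1/2}V$ are feasible in (2). Therefore
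$$
\hat T(\Theta_0)\le\operatorname{tr}(U_{(1)}H_1^{-1}U_{(1)}^\top)+\operatorname{tr}(VH_2^{-1}V^\top)\le T_1(\Theta_0)/h_{\min}.
$$
This proves (i).

**Step 2: A lower bound.** Suppose $q\ge m$. Take $B_0=0$ and $A_0=t\bar A$, where $\bar A$ has rank $m$. Let $t\to\infty$ with the errors fixed, so that $S$, $\hat B$ and $\hat\Psi$ do not change.

The pair $(\hat A,0)$ is feasible, so $\hat T(0)$ stays bounded. Minimizers $(A_t,B_t)$ therefore have $A_t/t\to\bar A$ and $B_t$ bounded. Every limit point $B$ of $B_t$ satisfies $\bar AB=0$. Hence
$$
\liminf_{t\to\infty}\hat T(0)\ge\min_{\bar AB=0}\operatorname{tr}\{S(\hat B-B)\hat\Psi^{-1}(\hat B-B)^\top\}\ \overset{d}{=}\ \operatorname{tr}(\Xi H_2^{-1}\Xi^\top), \tag{A.10}
$$
where $\Xi$ is an $m\times p$ standard normal matrix independent of $H_2$.

For $p=1$ the last variable has law $mF_{m,d}$, and Fatou's lemma gives the second claim of (ii). For the first claim, note that $dH_1\sim\chi^2_{d+1}$ and $dH_2\sim\chi^2_d$ when $p=k=1$. A union bound gives $\Pr(\chi^2_m/h_{\min}>x)\le2\Pr(mF_{m,d}>x)$.

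**Step 3: The limit.** Under the conditions of (iii), choose integers $j\to\infty$ with $j\le q-m-p$ and $mp(m+p+j)/d\to0$. Put $k=m+p+j$. By the standard bounds on singular values of Gaussian matrices [25], all eigenvalues of $H_1$ and $H_2$ are, uniformly,
$$
1+O_P(\sqrt{k/d})=1+o_P\{(mp)^{-1/2}\}.
$$
Consequently $\delta_k=O_P(r/j)=o_P(\sqrt{mp})$.

It follows that both (4) and the last variable in (A.10) approach $\chi^2_{mp}$ in Kolmogorov distance. Along subsequences with $mp$ constant, this is Slutsky's theorem. Along subsequences with $mp\to\infty$, it follows from the central limit theorem for $\chi^2_{mp}$. Step 1 bounds the worst-case coverage from below and Step 2 bounds it from above, which proves (iii). ∎
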